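\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PN}{\mathbb{P}_N}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\M}{\mathcal{M}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{\bf A Short Proof of the Efficiency Theorem for Auxiliary-Variable Adjustment in Micro-Randomized Trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Micro-randomized trials record many variables besides the moderators chosen for analysis. Shi, Wu and Dempsey proposed an estimator of time-varying treatment effects that uses them. Their main theorem says that it improves on weighted and centered least squares by an explicit amount, and that a version with post-treatment adjustment is semiparametrically efficient. We give a short, self-contained proof. The first claim follows from one conditional expectation and the second from one telescoping sum. Both claims need a precise reading. We prove the first for the estimating functions used in the original proof, and the second as local efficiency in the model with known randomization. Two examples show that the broader readings are false. We also give the exact variances of the least-squares minimizers.
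\end{abstract}

\noindent{\it Keywords:} Causal Excursion Effect; Covariate Adjustment; Efficient Influence Function; Micro-randomized Trials.

\section{Introduction}

Mobile health interventions are often evaluated in micro-randomized trials (MRTs), which randomize each participant at many decision points. The usual target is the causal excursion effect given a few moderators, and the usual estimator is weighted and centered least squares \citep[WCLS;][]{boruvka}.

\citet{swd}, hereafter SWD, add centered auxiliary variables to the effect model and call the result A2-WCLS. Their Theorem~4.3 has two parts. Part~1 says that, with a correct effect model and exogenous residuals, the asymptotic variance of the estimated moderated effect falls by $f_t(s)^\top Q^{-1}\Sigma Q^{-1}f_t(s)$. Part~2 says that correct post-treatment adjustment gives semiparametric efficiency.

Their proof of Part~1 expands the variance around the WCLS score. This leaves a nonzero cross term, which is evaluated separately for the two orderings of a pair of times and then recombined. For Part~2 they write down an influence function in the fully conditional case and refer to \citet{murphy} for its efficiency. Two further lemmas supply asymptotic normality.

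\paragraph{Main Contributions.}
We treat all the estimators as roots of one linear equation, so that a single identity gives their influence functions. The proof then has two steps.
\begin{enumerate}
\item The WCLS score is the A2-WCLS score plus a term orthogonal to it. Part~1 is Pythagoras' theorem, with no cross term to evaluate.
\item The post-treatment adjusted residual telescopes into martingale increments, none of which occurs at a randomization. The A2-WCLS score is therefore already tangent to the model. Part~2 follows without computing a projection or importing an efficiency bound.
\end{enumerate}

The broadest reading of the theorem is false, so two qualifications are unavoidable. First, SWD derive Part~1 and obtain $\Sigma$ after replacing a random weight in the normal equations by its conditional mean. We prove Part~1 for those equations, for every lag and with a possibly misspecified control model. For the least-squares minimizers themselves we give exact variances, and the gain can be negative. Second, SWD's statement of Part~2 names no semiparametric model. We prove it in the model with known randomization, which is the one suited to their argument by projection on treatment scores. It fails if the linear effect model is also imposed as a restriction on the alternatives.

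Sections~\ref{sec:prelim} and~\ref{sec:method} set up the problem. Section~\ref{sec:theory} states the results, Section~\ref{sec:examples} gives the counterexamples, and Section~\ref{sec:discussion} concludes. The whole proof of the main theorem is in Appendices~\ref{app:lemma} and~\ref{app:main}.

\section{Preliminaries}\label{sec:prelim}

We observe $N$ independent copies of $(X_1,A_1,\dots,X_T,A_T,X_{T+1})$ with law $P$, where $T$ is fixed and $A_t\in\{0,1\}$. The history is $H_t=(X_1,A_1,\dots,A_{t-1},X_t)$, and the randomization probability $p_t=P(A_t=1\mid H_t)$ is a known function of it. For a fixed lag $\Delta\ge1$, the outcome $Y_{t+\Delta}$ is a function of $H_{t+\Delta}$. The moderators $S_t$, auxiliary variables $Z_t$ and control variables $g_t$ are functions of $H_t$. The features $f_t=f_t(S_t)$, centering function $\mu_t=\mu_t(S_t)$ and numerator probability $\tilde p_t=\tilde p_t(S_t)\in(0,1)$ are known. Sums over $t$ run from $1$ to $T-\Delta+1$, and $\PN$ is the sample mean.

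\subsection{Causal Excursion Effects}

Let
\[
\tau_t=\E[Y_{t+\Delta}\mid H_t,A_t=1]-\E[Y_{t+\Delta}\mid H_t,A_t=0].
\]
Under consistency, positivity and sequential ignorability, $\E[\tau_t\mid S_t=s]$ is the causal excursion effect when later treatments follow the trial protocol \citep{boruvka}. This covers both parts of SWD's theorem: their criterion for Part~1 has $\Delta=1$, and their Part~2 assumes this reference policy. The causal assumptions serve only to interpret $\tau_t$.

Define
\[
W_t=\frac{\tilde p_tA_t}{p_t}+\frac{(1-\tilde p_t)(1-A_t)}{1-p_t},\qquad
v_t=\tilde p_t(1-\tilde p_t),\qquad
D_t=W_t(A_t-\tilde p_t)=\frac{v_t(A_t-p_t)}{p_t(1-p_t)}.
\]
Averaging over the two values of $A_t$ gives
\begin{equation}\label{eq:contrast}
\E[D_t\mid H_t]=0,\qquad
\E[D_t(A_t-\tilde p_t)\mid H_t]=v_t,\qquad
\E[D_tY_{t+\Delta}\mid H_t]=v_t\tau_t .
\end{equation}

\subsection{Literature Review: Adjustment and Efficiency}

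For a single randomization, \citet{freedman} showed that regression adjustment can reduce precision, and \citet{lin} showed that centered treatment interactions remove this risk. A2-WCLS carries Lin's idea to MRTs. The estimator, the hypotheses below and the formula for the gain are due to SWD. Their proof also uses the conditional mean zero property on which our Part~1 rests.

\citet{sd} prove a related variance comparison, again by splitting the cross terms according to time order. \citet{cheng} derive an efficiency bound for proximal excursion effects under working assumptions. Their bound involves inverse-variance weights, which is the idea behind Example~\ref{ex:two}. For distal outcomes, \citet{qian} subtracts the projection on the treatment scores and omits the terms that would require further modeling.

Improving an estimating function by such a projection is standard \citep{rrz,murphy}. So are the tools used here, namely the orthogonal splitting of scores along a factorized likelihood and the use of bounded linear tilts as submodels \citep{vdv,tsiatis}. What we add is the observation that, under a correct effect model, they let one verify efficiency directly.

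\section{Estimand and Inferential Method}\label{sec:method}

Put $h_t=(f_t^\top,(Z_t-\mu_t)^\top)^\top$ and $Q=\E\sum_tv_tf_tf_t^\top$. Our regularity conditions are that $p_t$ is bounded away from $0$ and $1$, that $Y_{t+\Delta}$, $h_t$ and $g_t$ have finite fourth moments, and that $\E\sum_tv_th_th_t^\top$ and $\E\sum_tg_tg_t^\top$ are invertible. Let $\M$ be the set of all laws that have the given randomization probabilities and satisfy these conditions. The next two hypotheses on $P\in\M$ are SWD's Condition~3.4 and Assumption~4.1.

\begin{condition}[Orthogonality]\label{con:orth}
$\E\sum_tv_tf_t(Z_t-\mu_t)^\top=0$.
\end{condition}

\begin{assumption}[Correct effect model]\label{ass:linear}
$\tau_t=f_t^\top\beta_0^\star+\delta_t$, where $\delta_t=(Z_t-\mu_t)^\top\beta_1^\star$.
\end{assumption}

\subsection{Pre-treatment and Post-treatment Adjustment}

Call $C_t$ a \emph{control} if it is a sum $c_t(H_t)+\sum_{k>t}(A_k-p_k)a_{t,k}(H_k)$ whose terms have finite fourth moments. Then $\E[D_tC_t\mid H_t]=0$, and this uses only the randomization probabilities. The criteria under study all have the form
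\begin{equation}\label{eq:criterion}
\PN\sum_tW_t\{Y_{t+\Delta}-C_t-(A_t-\tilde p_t)x_t^\top\theta\}^2 .
\end{equation}
WCLS takes $x_t=f_t$ and $\theta=\beta_0$. A2-WCLS takes $x_t=h_t$ and $\theta=(\beta_0,\beta_1)$.

Pre-treatment adjustment, SWD's criterion (7), uses $C_t=g_t^\top\alpha$ with $\alpha$ fitted. Since $\E[D_tx_tg_t^\top]=0$, the limiting normal equations for $\alpha$ and $\theta$ separate. Thus $\hat\alpha$ converges in probability to $\alpha^\star=(\E\sum_tg_tg_t^\top)^{-1}\E\sum_tW_tg_tY_{t+\Delta}$ for both choices of $x_t$, whether it is fitted jointly or in a first stage.

Post-treatment adjustment with the true regression functions, SWD's criterion (10), uses
\begin{equation}\label{eq:cstar}
C_t^\star=m_t+\sum_{k=t+1}^{t+\Delta-1}\big\{\E[Y_{t+\Delta}\mid H_k,A_k]-\E[Y_{t+\Delta}\mid H_k]\big\},
\qquad m_t=\E[W_tY_{t+\Delta}\mid H_t].
\end{equation}
As in their theorem, these functions are treated as known. We read their term $\mu_t^l(H_t)$ as $m_t$, the quantity that their control model is meant to approximate. It equals $\E[Y_{t+\Delta}\mid H_t]$ when $\tilde p_t=p_t$, which is the case their proof considers. Section~\ref{sec:complements} shows why $m_t$ is needed otherwise.

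\subsection{One Estimating Equation}

Every estimator considered here solves
\begin{equation}\label{eq:ee}
\PN\sum_t\{D_t(Y_{t+\Delta}-C_t)-J_tx_t^\top\theta\}x_t=0 .
\end{equation}
The \emph{least-squares form} has $J_t=D_t(A_t-\tilde p_t)$ and is the normal equation of \eqref{eq:criterion}. The \emph{averaged form} has $J_t=v_t$ and is the form whose variance SWD compute in their Appendix~G.1. In both forms $\E[J_t\mid H_t]=v_t$.

By \eqref{eq:contrast}, under any $P'\in\M$ the population root of the A2-WCLS equation is
\[
\theta(P')=\Big(\E'\sum_tv_th_th_t^\top\Big)^{-1}\E'\sum_tv_th_t\tau_t',
\]
whatever the form and the control. Primes indicate quantities computed under $P'$. The estimand is the first block $\beta_0(P')$. Whenever $P'$ satisfies Condition~\ref{con:orth}, this is also the WCLS estimand. It is then the coefficient of $f_t$ in the causal excursion effect if that effect is linear in $f_t$, as SWD assume, and the weighted projection coefficient otherwise.

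With $\hat\alpha$ replaced by $\alpha^\star$ in a fitted control, define
\[
\xi_t=D_t(Y_{t+\Delta}-C_t)-J_t\tau_t,\qquad \psi=\sum_t\xi_tf_t .
\]
By \eqref{eq:contrast}, $\E[\xi_t\mid H_t]=0$. We say that $\hat\beta_0$ has influence function $\varphi$ if $\E\varphi=0$ and $\hat\beta_0-\beta_0^\star=\PN\varphi+o_p(N^{-1/2})$. Then $\sqrt N(\hat\beta_0-\beta_0^\star)$ is asymptotically normal with variance $\Var\varphi$.

\begin{lemma}\label{lem:if}
Under Condition~\ref{con:orth} and Assumption~\ref{ass:linear}, in either form, A2-WCLS has influence function $Q^{-1}\psi$ and WCLS has influence function $Q^{-1}(\psi+\sum_tJ_t\delta_tf_t)$.
\end{lemma}

\section{Theoretical Results}\label{sec:theory}

\subsection{The Efficiency Theorem}

\begin{assumption}[Exogenous residuals]\label{ass:exog}
For all $t,k\le T-\Delta+1$, the pair $(A_t,Y_{t+\Delta})$ is independent of $(S_k,Z_k)$ given $H_t$.
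\end{assumption}

This is automatic for $k\le t$. It formalizes SWD's verbal Assumption~4.2: given $H_t$, the pair carries the same information as the treatment and outcome residuals, and the only future observations that matter are the later $(S_k,Z_k)$. Part~1 below needs only the consequence $\E[\xi_t\mid H_t,S_k,Z_k]=0$, which is how SWD apply their assumption.

Write $V^{\rm W}$ and $V^{\rm A2}$ for the asymptotic variances of the two estimators of $\beta_0^\star$, and set
\[
R=\sum_tv_t\delta_tf_t,\qquad \Sigma=\E[RR^\top]=\Var R,
\]
where $\E R=0$ by Condition~\ref{con:orth}. This is the matrix obtained at the end of SWD's Appendix~G.1. Let $\psi^\star$ denote $\psi$ in the least-squares form with control $C_t^\star$. Under Assumption~\ref{ass:linear}, $-2\psi^\star$ is the derivative in $\beta_0$ of one individual's post-treatment criterion at the true parameter.

\begin{theorem}\label{thm:main}
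Let $P\in\M$ satisfy Condition~\ref{con:orth} and Assumption~\ref{ass:linear}, and let $\Delta\ge1$.
\begin{enumerate}
\item Suppose Assumption~\ref{ass:exog} holds. In the averaged form, with any control model $g_t^\top\alpha$,
\[
V^{\rm W}-V^{\rm A2}=Q^{-1}\Sigma Q^{-1}.
\]
Hence A2-WCLS lowers the asymptotic variance of the estimated effect at $S_t=s$ by $f_t(s)^\top Q^{-1}\Sigma Q^{-1}f_t(s)\ge0$.
\item The efficient influence function of $\beta_0(\cdot)$ at $P$ in the model $\M$ is $Q^{-1}\psi^\star$. Hence the A2-WCLS minimizer of \eqref{eq:criterion} with control $C_t^\star$ is semiparametrically efficient at $P$.
\end{enumerate}
\end{theorem}

As in SWD's statement, Part~2 allows any moderators $S_t$ and does not need exogeneity.

\subsection{The Least-Squares Form and Known Centering}\label{sec:complements}

The two results of this subsection are not used in proving Theorem~\ref{thm:main}. The first determines what becomes of Part~1 for the minimizers of \eqref{eq:criterion}. Define
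\[
B=\sum_tD_t(C_t^\star-C_t)f_t,\qquad K=\sum_t(1-p_t-\tilde p_t)D_t\delta_tf_t .
\]

\begin{proposition}\label{prop:ls}
Under Condition~\ref{con:orth} and Assumption~\ref{ass:linear}, the least-squares form with any control satisfies
\[
QV^{\rm A2}Q=\Var\psi^\star+\Var B .
\]
If Assumption~\ref{ass:exog} also holds and the control is $g_t^\top\hat\alpha$, then
\[
QV^{\rm W}Q=\Var\psi^\star+\Var(B+K)+\Sigma .
\]
\end{proposition}

So the minimizers gain exactly the amount in Part~1 when $\tilde p_t=1-p_t$, for instance when both are $1/2$. They gain at least that amount when A2-WCLS uses $C_t^\star$, which for $\Delta=1$ just means a correct control model. The first formula also explains \eqref{eq:cstar}. Replacing $m_t$ by $\E[Y_{t+\Delta}\mid H_t]$ gives $B=\sum_tD_t(\tilde p_t-p_t)\tau_tf_t$, and efficiency is lost unless this vanishes.

The second result concerns the smaller model $\M_\mu\subset\M$ of laws satisfying Condition~\ref{con:orth}. Throughout this model, $\beta_0(\cdot)$ is the usual WCLS estimand.

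\begin{proposition}\label{prop:mu}
If Assumption~\ref{ass:exog} also holds at $P$, then Part~2 of Theorem~\ref{thm:main} remains true with $\M_\mu$ in place of $\M$.
\end{proposition}

\section{Counterexamples to Broader Readings}\label{sec:examples}

In both examples $T=\Delta$, so each sum has one term and we drop time subscripts. The baseline data are independent uniform signs $U$ and $Z$. We take $S=\emptyset$, $f=1$, $\mu=0$, $g=(1,Z)^\top$ and $\tilde p=1/2$. The effect will be $\tau=Z$, so $\beta_0^\star=0$ and $\beta_1^\star=1$. Condition~\ref{con:orth} and Assumptions~\ref{ass:linear} and~\ref{ass:exog} all hold.

\begin{example}[The least-squares minimizer can lose precision]\label{ex:one}
Let $\Delta=1$, $p=1/2+U/4$ and $Y=UZ+(A-1/2)Z$. Then $\alpha^\star=0$. By Lemma~\ref{lem:if}, a minimizer with limiting residual $r(A)$ has asymptotic variance $\E[r(1)^2/p+r(0)^2/(1-p)]$. The residual is $r(a)=UZ$ for A2-WCLS and $r(a)=(U+a-1/2)Z$ for WCLS. Both values of $U$ contribute equally, and
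\[
V^{\rm A2}=\frac1{3/4}+\frac1{1/4}=\frac{16}3
\;>\;4=\frac{9/4}{3/4}+\frac{1/4}{1/4}=V^{\rm W}.
\]
Passing from the least-squares form to the averaged form preserves the mean of the estimating function, but not its variance.
\end{example}

\begin{example}[Efficiency fails in the restricted model]\label{ex:two}
Take any $\Delta$, let every randomization probability be $1/2$, and let $X_2,\dots,X_T$ be constant. Put $Y=(A_1-1/2)Z+\sigma e$, where $e$ is an independent standard normal variable and $\sigma=(3+U)/2$. Then $C^\star=0$ and $V^{\rm A2}=4\E\sigma^2=10$.

Now multiply each individual's A2-WCLS criterion by the fixed function $\sigma^{-2}$ of $U$. The new linear estimating equation is unbiased under every law in $\M$ satisfying Assumption~\ref{ass:linear}, so its root is regular in that restricted model. The influence function for $\beta_0$ is $4(A_1-1/2)\sigma^{-1}e/\E\sigma^{-2}$, whose variance is $4/\E\sigma^{-2}=32/5<10$.
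\end{example}

\section{Discussion}\label{sec:discussion}

Proposition~\ref{prop:ls} splits the WCLS score into three orthogonal pieces: outcome noise $\psi^\star$, randomization noise $B+K$, and variation $R$ in the auxiliary moderators. Adding the centered interaction removes $R$ and $K$, and a correct control removes $B$. Example~\ref{ex:one} arises because $K$ can partly cancel $B$; there $K=-B/4$.

Like SWD's theorem, these results take the centering function as known. We have not treated estimated centering, nor derived the bound for lagged effects in the restricted model of Example~\ref{ex:two}.

\appendix

\section{Proof of Lemma~\ref{lem:if}}\label{app:lemma}

Let $\Psi$ be the sum in \eqref{eq:ee} at the true parameter $\theta^\star$ and the limiting control. By Assumption~\ref{ass:linear}, $\Psi=\sum_t\xi_th_t$ for A2-WCLS and $\Psi=\psi+\sum_tJ_t\delta_tf_t$ for WCLS. Both are square integrable, and both have mean zero, the second by Condition~\ref{con:orth}. Since \eqref{eq:ee} is linear,
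\[
\Big(\PN\sum_tJ_tx_tx_t^\top\Big)(\hat\theta-\theta^\star)
=\PN\Psi-\Big(\PN\sum_tD_tx_tg_t^\top\Big)(\hat\alpha-\alpha^\star).
\]
The last product is absent for a fixed control. Otherwise it is $O_p(N^{-1/2})\,o_p(1)$, because $\E[D_t\mid H_t]=0$. The matrix on the left converges to $\E\sum_tv_tx_tx_t^\top$. For WCLS this is $Q$. For A2-WCLS it is block diagonal with first block $Q$, by Condition~\ref{con:orth}. Inverting it and taking the $\beta_0$ block proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Proof of Part 1}\label{app:one}

By Lemma~\ref{lem:if} with $J_t=v_t$, the two influence functions are $Q^{-1}\psi$ and $Q^{-1}(\psi+R)$. As $\xi_t$ is a function of $(H_t,A_t,Y_{t+\Delta})$, Assumption~\ref{ass:exog} gives
\begin{equation}\label{eq:key}
\E[\xi_t\mid H_t,S_k,Z_k]=\E[\xi_t\mid H_t]=0\qquad\text{for all }t,k .
\end{equation}
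Now $f_t$ is a function of $H_t$, and the $k$th term of $R$ is a function of $(S_k,Z_k)$. Hence $\E[\psi R^\top]=0$, and $\Var(\psi+R)-\Var\psi=\Sigma$. \qed

\subsection{Proof of Part 2}\label{app:two}

We check the definition \citep[Section~25.3]{vdv}. Given a linear space $\mathcal S$ of scores of submodels through $P$, a function $\varphi$ is the efficient influence function if
\begin{itemize}
\item[(a)] the estimand has derivative $\E[\varphi\eta]$ along the submodel with score $\eta$, for each $\eta\in\mathcal S$;
\item[(b)] the coordinates of $\varphi$ lie in the $L_2(P)$ closure of $\mathcal S$.
\end{itemize}
In that case every regular estimator has asymptotic variance at least $\Var\varphi$, and an estimator with influence function $\varphi$ is regular and attains the bound \citep[Theorem~25.20 and Lemma~25.23]{vdv}. By Lemma~\ref{lem:if}, it suffices to check (a) and (b) for $\varphi=Q^{-1}\psi^\star$.

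\paragraph{Submodels.}
A \emph{treatment score} is a sum $\sum_{k=1}^T(A_k-p_k)a_k(H_k)$. A \emph{transition score} is a sum $\sum_{k=0}^T\eta_k(H_{k+1})$ with $\E[\eta_k\mid H_k,A_k]=0$, where the conditioning is trivial for $k=0$. All terms are square integrable. The two kinds of terms are martingale differences at different steps of the filtration $H_1,(H_1,A_1),H_2,\dots,H_{T+1}$, so the two kinds of scores are orthogonal.

Let $\mathcal S$ consist of the transition scores with bounded terms. Its closure contains every transition score: truncate each $\eta_k$ and subtract the conditional mean. For $\eta\in\mathcal S$ and small $|\epsilon|$, the law $dP_\epsilon=(1+\epsilon\eta)\,dP$ has score $\eta$. By orthogonality, $\E_\epsilon[(A_k-p_k)a(H_k)]=0$ for every bounded $a$, so $P_\epsilon\in\M$.\footnote{Other submodels would not enlarge the closure. A score of $\M$ is orthogonal to all treatment scores, so its martingale increments at the randomizations vanish and it is a transition score.}

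\paragraph{Verification of (a).}
The function $C_t^\star$ computed under $P$ is still a control under $P_\epsilon$. So $\theta(P_\epsilon)$ solves the population version of \eqref{eq:ee} with this control, and by linearity
\[
\Big(\E_\epsilon\sum_tv_th_th_t^\top\Big)\{\theta(P_\epsilon)-\theta^\star\}
=\E_\epsilon\sum_t\xi_th_t=\epsilon\,\E\Big[\eta\sum_t\xi_th_t\Big].
\]
As $\epsilon\to0$, the matrix tends to a block diagonal one with first block $Q$. Thus $\beta_0(P_\epsilon)$ has derivative $\E[Q^{-1}\psi^\star\eta]$ at $0$.

\paragraph{Verification of (b).}
Since $m_t$ averages the two arm means with weights $\tilde p_t$ and $1-\tilde p_t$, we have $m_t+(A_t-\tilde p_t)\tau_t=\E[Y_{t+\Delta}\mid H_t,A_t]$. Also $Y_{t+\Delta}=\E[Y_{t+\Delta}\mid H_{t+\Delta}]$. By \eqref{eq:cstar}, the residual therefore telescopes:
\[
Y_{t+\Delta}-C_t^\star-(A_t-\tilde p_t)\tau_t
=\sum_{k=t}^{t+\Delta-1}\big\{\E[Y_{t+\Delta}\mid H_{k+1}]-\E[Y_{t+\Delta}\mid H_k,A_k]\big\}.
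\]
The $k$th term is a function of $H_{k+1}$ with mean zero given $(H_k,A_k)$. It remains so after multiplication by $D_tf_t$, which is a function of $(H_k,A_k)$ because $k\ge t$. Summing over $t$ shows that each coordinate of $\psi^\star$ is a transition score. \qed

\section{Proof of Proposition~\ref{prop:ls}}

In the least-squares form, $\psi=\psi^\star+B$. Checking the two values of $A_t$ gives $J_t=v_t+(1-p_t-\tilde p_t)D_t$, so $\sum_tJ_t\delta_tf_t=R+K$.

The coordinates of $B$ and $K$ are treatment scores, because $D_t$ is $A_t-p_t$ times a function of $H_t$ and is itself a function of $H_k$ for $k>t$. By Appendix~\ref{app:two} they are orthogonal to $\psi^\star$. Hence
\[
\Var\psi=\Var\psi^\star+\Var B,\qquad \Var(\psi+K)=\Var\psi^\star+\Var(B+K).
\]
When $C_t=g_t^\top\alpha^\star$, the $t$th term of $\psi+K$ is a function of $(H_t,A_t,Y_{t+\Delta})$ with mean zero given $H_t$. As in \eqref{eq:key}, it is orthogonal to $R$, so $\Var(\psi+K+R)=\Var(\psi+K)+\Sigma$. Lemma~\ref{lem:if} now gives both formulas. \qed

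\section{Proof of Proposition~\ref{prop:mu}}

Define $\Lambda\eta=\E[\eta\sum_tv_tf_t(Z_t-\mu_t)^\top]$, a continuous linear map on $L_2(P)$. For $\eta\in\mathcal S$ with $\Lambda\eta=0$, the law $P_\epsilon$ lies in $\M_\mu$ and (a) holds as before. It remains to approximate each coordinate $\phi$ of $\psi^\star$ by such $\eta$.

Write $\psi^\star=\psi-B$ with $C_t=g_t^\top\alpha^\star$. The argument of \eqref{eq:key} shows that $\psi$, and each term $(A_j-p_j)a_j(H_j)$ of $B$, is orthogonal to every square-integrable function of $(S_k,Z_k)$. For $j>T-\Delta+1$ this needs no assumption, since $(S_k,Z_k)$ is then a function of $H_j$. Hence $\Lambda\phi=0$.

Take $\eta^{(i)}\in\mathcal S$ converging to $\phi$, so that $\Lambda\eta^{(i)}\to0$. The space $\Lambda(\mathcal S)$ is finite dimensional, so $\Lambda$ has a continuous linear right inverse $\rho:\Lambda(\mathcal S)\to\mathcal S$. The scores $\eta^{(i)}-\rho\Lambda\eta^{(i)}$ lie in $\mathcal S\cap\ker\Lambda$ and converge to $\phi$. \qed

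\begin{thebibliography}{99}

\bibitem[Boruvka et~al.(2018)]{boruvka}
Boruvka, A., Almirall, D., Witkiewitz, K. and Murphy, S.~A. (2018). Assessing time-varying causal effect moderation in mobile health. \emph{J. Amer. Statist. Assoc.} 113, 1112--1121.

\bibitem[Cheng et~al.(2026)]{cheng}
Cheng, Z., Bell, L. and Qian, T. (2026). Efficient and globally robust causal excursion effect estimation. \emph{Electron. J. Statist.} 20(2). arXiv:2311.16529.

\bibitem[Freedman(2008)]{freedman}
Freedman, D.~A. (2008). On regression adjustments to experimental data. \emph{Adv. Appl. Math.} 40, 180--193.

\bibitem[Lin(2013)]{lin}
Lin, W. (2013). Agnostic notes on regression adjustments to experimental data: reexamining Freedman's critique. \emph{Ann. Appl. Statist.} 7, 295--318.

\bibitem[Murphy et~al.(2001)]{murphy}
Murphy, S.~A., van der Laan, M.~J., Robins, J.~M. and the Conduct Problems Prevention Research Group (2001). Marginal mean models for dynamic regimes. \emph{J. Amer. Statist. Assoc.} 96, 1410--1423.

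\bibitem[Qian(2025)]{qian}
Qian, T. (2025). Distal causal excursion effects: modeling long-term effects of time-varying treatments in micro-randomized trials. arXiv:2502.13500.

\bibitem[Robins et~al.(1994)]{rrz}
Robins, J.~M., Rotnitzky, A. and Zhao, L.~P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.} 89, 846--866.

\bibitem[Shi and Dempsey(2025)]{sd}
Shi, J. and Dempsey, W. (2025). A meta-learning method for estimation of causal excursion effects to assess time-varying moderation. \emph{Biometrics}. arXiv:2306.16297.

\bibitem[Shi, Wu and Dempsey(2025)]{swd}
Shi, J., Wu, Z. and Dempsey, W. (2025). Incorporating auxiliary variables to improve the efficiency of time-varying treatment effect estimation. \emph{J. Amer. Statist. Assoc.}, doi:10.1080/01621459.2025.2516197. Numbering follows arXiv:2306.17260.

\bibitem[Tsiatis(2006)]{tsiatis}
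Tsiatis, A.~A. (2006). \emph{Semiparametric Theory and Missing Data}. Springer.

\bibitem[van der Vaart(1998)]{vdv}
van der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\end{thebibliography}
\end{document}
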